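# Learning to Control when the Costs Depend on the Link: Exact Regret Exponents

Claude

*Autonomous unpublished manuscript*

***Abstract*— How much does an unreliable link slow down a controller that must learn its objective? The known $\mathcal O(\sqrt T)$ regret bound for online linear-quadratic control with packet drops assumes that the costs are independent of the drops. We remove this assumption and determine the minimax regret exponent against mean-square strongly stable linear controllers of arbitrary order. The exponent solves an explicit scalar equation and has four phases, ranging from polylogarithmic to nearly linear regret. In particular, let $p$ be the drop probability, and let the benchmark closed loop have gain at most $a$ on a drop and $b$ on a delivery. Then $\tilde{\mathcal O}(\sqrt T)$ regret can be guaranteed if and only if $(pa^4)^{2/3}+((1-p)b^4)^{2/3}\le1$. We also find the exact exponents for static gains, for a benchmark chosen after the drops are seen, and, when $a<1$, for an adversarial link. The lower bounds hold for all algorithms, on plants with three states.**

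## I. Introduction

Networked control systems close their loops over shared wireless media and must keep operating when packets are lost. For a known cost, the price of these losses is well understood. A modified Riccati equation gives the optimal controller, and stabilization fails beyond a critical drop probability [2], [3]. For an unknown and changing cost, the corresponding question is how fast a controller can learn. Aggarwal, Velicheti and Başar [1] posed this problem, introduced mean-square strongly stable (MSSS) policies, and obtained $\mathcal O(\sqrt T)$ regret against static MSSS gains.

Their analysis needs the costs to be independent of the drops, since only then does the expected cost factor through the state covariance. However, the congestion that destroys packets can also change prices and priorities. We therefore let the costs depend arbitrarily on past drops. A controller can then profit from remembering the link, so we also admit benchmark policies with an internal state of any dimension.

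The contributions are as follows. (a) We determine the minimax regret exponent for all values of the drop probability and the MSSS parameters, including open-loop unstable plants. The stability condition of [1] turns out to be the endpoint of a family of inequalities, one for each regret exponent. (b) We determine the exponent when the benchmark is selected after the drops are seen, and attain it by solving one semidefinite program (SDP) of polynomial size per step. The two exponents agree up to $1/2$ and differ above it. (c) We obtain the exact exponents for the static gains of [1] and for an adversarial link.

Online control over a perfect link has been studied for quadratic costs [4], adversarial disturbances [5], dynamic benchmark controllers [6], and general policy classes [7]. There, $\tilde{\mathcal O}(\sqrt T)$ regret is attainable against stable linear controllers of any order. For time-varying dynamics, [8] competes with disturbance-action policies. The authors of [9] show that these no longer capture feedback policies, and give an inefficient algorithm for static gains. Unknown dynamics with known costs are treated for lossy links in [10] and for jump systems in [11]. We know of no earlier sublinear regret bound against link-driven controllers of unbounded order.

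Several of our tools are borrowed. We use system responses [12], indexed by mode histories as in [13], and the treatment of delay in [14]. Online matrix prediction is developed in [15], and the log-determinant regularizer and the splitting of a tuple into halves come from [16]. Related splittings of words appear in [17]. Lemma 3 is in the spirit of tensor-train truncation [18] and of width reduction for branching programs [19]. Lemma 6 uses online chaining [20], and Lemma 7 averages over a cover of gains, as does [7].

We state the problem in Sec. II and describe the benchmark in Sec. III. Sec. IV constructs the SDP, and Sec. V gives the main theorem. An example (Sec. VI), a discussion (Sec. VII) and two appendices follow.

**Notations:** $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. A contraction is a matrix of operator norm at most one. We write $(x;u)$ for vertical stacking and $h$ for binary entropy in nats. The symbol $\tilde{\mathcal O}$ hides factors polynomial in $\log T$ and the plant dimensions, with constants depending on $p,a,b,\kappa,\|B\|$.

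## II. Problem Formulation

Consider the plant
$$X_{k+1}=AX_k+\alpha_kBU_k+W_k,\quad k\ge1,\qquad X_1=W_0,\tag{1}$$
with $X_k\in\mathbb R^n$, $U_k\in\mathbb R^m$ and $\ell:=n+m$. The $W_k$ are i.i.d. $\mathcal N(0,\Omega)$. The link states $\alpha_k\in\{0,1\}$ are i.i.d. and independent of the noise, with $\mathbb P(\alpha_k=0)=p\in(0,1)$. Let $\bar p:=1-p$.

An adversary fixes a *cost rule*, which assigns matrices $Q_k\succeq0$ and $R_k\succ0$ to every history $(\alpha_1,\dots,\alpha_{k-1})$. Rules that ignore the history give the costs of [1]. By scaling, we take $\mathrm{Tr}\,\Omega,\mathrm{Tr}\,Q_k,\mathrm{Tr}\,R_k\le1$.

An algorithm $\mathcal C$, possibly randomized, knows $A,B,\Omega,p$ and $T\ge2$, but not the rule. At time $k$ it has seen $X_1,\dots,X_k$ and the earlier costs and link states. Packets are thus acknowledged, as in the TCP-like protocol of [2]. Given the link sequence $\alpha$, the cost is
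$$J_T(\mathcal C\mid\alpha):=\mathbb E\Big[\sum_{k=1}^TX_k^\top Q_kX_k+\alpha_kU_k^\top R_kU_k\ \Big|\ \alpha\Big].\tag{2}$$

**Problem 1.** *For the benchmark set $\mathcal M$ defined below, find the smallest achievable growth exponents of*
$$\mathcal R_T(\mathcal C):=\sup_{\text{rules}}\Big\{\mathbb EJ_T(\mathcal C\mid\alpha)-\inf_{\mu\in\mathcal M}\mathbb EJ_T(\mu\mid\alpha)\Big\},$$
$$\widehat{\mathcal R}_T(\mathcal C):=\sup_{\text{rules}}\mathbb E\Big\{J_T(\mathcal C\mid\alpha)-\inf_{\mu\in\mathcal M}J_T(\mu\mid\alpha)\Big\}.$$

The first is the regret of [1]. In the second, the benchmark is chosen after the drops are seen, so $\mathcal R_T\le\widehat{\mathcal R}_T$.

## III. The Benchmark Policy Set $\mathcal M$

A linear policy of order $d\ge0$ has a state $\xi_k\in\mathbb R^d$, with $\xi_1=0$ and
$$U_k=K(X_k;\xi_k),\qquad\xi_{k+1}=F_{\alpha_k}(X_k;\xi_k).$$
Let $\mathcal A_c$ be the closed-loop matrix of $(X_k;\xi_k)$ when $\alpha_k=c$. Fix $\kappa\ge1$, $a>0$ and $0<b<1$ such that
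$$\upsilon:=pa^2+\bar pb^2<1.\tag{3}$$

**Definition 1** (MSSS policies)**.** *The set $\mathcal M$ consists of the linear policies, of any order, with $\|K\|\le\kappa$ for which some matrix $Z$ satisfies*
$$\|Z\|\|Z^{-1}\|\le\kappa,\qquad\|Z^{-1}\mathcal A_0Z\|\le a,\qquad\|Z^{-1}\mathcal A_1Z\|\le b.$$
*Its members of order zero form the set $\mathcal M_0$.*

The set $\mathcal M_0$ is the class of [1, Def. 1], with $b=1-\gamma_1$ and $a=(1-\gamma_2)/\sqrt p$. Note that $a$ may exceed one.

**Assumption 1.** *The parameters $\kappa,a,b$ and one policy $\mu_0$ in the benchmark set are known.*

We record link histories as binary words. For a word $\sigma$ with $i$ zeros and $j-i$ ones, put
$$\lambda(\sigma):=a^ib^{j-i},\qquad\pi(\sigma):=p^i\bar p^{\,j-i},\qquad N(\sigma):=\tbinom ji.$$
A *response* is a map $\Phi=(\Phi^x;\Phi^u)$ from words to $\mathbb R^{\ell\times n}$ such that
$$\Phi^x(\emptyset)=I,\qquad\Phi^x(\sigma c)=(A\ \ cB)\Phi(\sigma),\quad c\in\{0,1\}.\tag{4}$$
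For matrices $L_0,L_1$, write $L_\sigma:=L_{\sigma_j}\cdots L_{\sigma_1}$. With $E:=(I;0)$, the response of a policy $\mu$ is $\Phi^\mu(\sigma):=(E^\top;K)\mathcal A_\sigma E$. Let $G:=2\kappa^2$.

**Lemma 1.** *For each $\mu\in\mathcal M$ there are contractions $C,L_0,L_1,D$ such that $\Phi^\mu(\sigma)=G\lambda(\sigma)CL_\sigma D$ for all $\sigma$.*

*Proof.* Take $L_c=Z^{-1}\mathcal A_cZ/\lambda(c)$, $D=Z^{-1}E/\|Z^{-1}\|$ and $C=\|Z^{-1}\|(E^\top;K)Z/G$. □

Our algorithms treat each noise vector with its own response. Let $\sigma_{s,j}:=(\alpha_s,\dots,\alpha_{s+j-1})$ and $Y_k:=\mathrm{Diag}(Q_k,\alpha_kR_k)$, with $Y_k:=0$ for $k>T$. Put $\langle V,V'\rangle:=\mathrm{Tr}(\Omega V^\top V')$, so that $|\langle V,V'\rangle|\le\|V\|\|V'\|$. Unless stated otherwise, $H:=\lceil\log T/\log(1/\upsilon)\rceil$. Define
$$f_s(\Phi):=\sum_{j=0}^{H-1}\langle\Phi(\sigma_{s,j}),Y_{s+j}\Phi(\sigma_{s,j})\rangle,\qquad\mathcal E:=\sum_{s=1}^T\sum_{j=H}^{T-s}\lambda(\sigma_{s,j})^2.\tag{5}$$

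**Lemma 2.** *Let $\Phi_s$ be responses determined by the link states and costs before time $s$, with $\|\Phi_s(\sigma)\|\le G^2\lambda(\sigma)$ for all $\sigma$. Then the control*
$$U_k=\sum_{s=1}^k\Phi^u_s(\sigma_{s,k-s})W_{s-1}\tag{6}$$
*is implementable, and for all $\alpha$ and $\mu\in\mathcal M$,*
$$J_T(\mathcal C\mid\alpha)-J_T(\mu\mid\alpha)\le\sum_{s=1}^T\big[f_s(\Phi_s)-f_s(\Phi^\mu)\big]+G^4\mathcal E.$$
*Moreover, $\mathbb E\mathcal E\le1/(1-\upsilon)$.*

*Proof.* Past noise vectors can be recovered from (1). Induction using (4) gives $(X_k;U_k)=\sum_{s\le k}\Phi_s(\sigma_{s,k-s})W_{s-1}$. Given $\alpha$, these coefficients and the costs are deterministic, so the cross terms in (2) vanish. The same holds for $\mu$ with $\Phi_s=\Phi^\mu$. The terms with $k-s\ge H$ contribute at most $G^4\mathcal E$ for $\mathcal C$ and are nonnegative for $\mu$. Finally, $\mathbb E\lambda(\sigma_{s,j})^2=\upsilon^j$ and $T\upsilon^H\le1$. □

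The loss $f_s$ is known at time $s+H$. We therefore always run $H$ separate learners, one for each residue of $s$ modulo $H$. Each learner sees its previous loss before its next decision.

A *type* $\theta$ is the set of all words with a given length and a given number of zeros. Let $\lambda_\theta,\pi_\theta,N_\theta$ be the values of $\lambda,\pi,N$ on it, so that $N_\theta=|\theta|$. Let $\Theta$ be the set of types of length less than $H$; then $|\Theta|\le H^2$. For $F:\theta\to\mathbb R^{\ell\times n}$ put
$$\|F\|_\theta^2:=N_\theta^{-1}\sum_{\sigma\in\theta}\|F(\sigma)\|^2,$$
and let $F^\mu_\theta$ be the restriction of $\Phi^\mu/(G\lambda_\theta)$ to $\theta$. The next lemma bounds the size of $\mathcal M$ without reference to the order.

**Lemma 3.** *For $\theta\in\Theta$ and $1/(2T)\le\varepsilon\le1$, the set $\{F_\theta^\mu:\mu\in\mathcal M\}$ has an $\varepsilon$-net in $\|\cdot\|_\theta$ of log-cardinality $\tilde{\mathcal O}(\min\{\varepsilon^{-4},N_\theta\})$.*

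*Proof.* The set lies in the unit ball of a space of dimension $\ell nN_\theta$, which gives the bound $\ell nN_\theta\log(3/\varepsilon)$.

For the other bound, let $\theta$ have length $j\ge1$ and $i$ zeros. Draw the letters of $\sigma$ independently, each being zero with probability $i/j$. Then $\theta$ is a most likely type, so it has probability at least $1/H$. It therefore suffices to approximate each entry of $CL_\sigma D$ within $2\delta:=\varepsilon/(\ell\sqrt H)$ in $L^2$ of this product law.

An entry has the form $v^\top L_\sigma u_0$ with $\|v\|,\|u_0\|\le1$. Put $r=\lceil j^2/\delta^2\rceil$. Define $u_l=\Pi_lL_{\sigma_l}u_{l-1}$, where $\Pi_l$ projects onto the $r$ leading eigenvectors of the second-moment matrix of $L_{\sigma_l}u_{l-1}$. That matrix has trace at most one, so its other eigenvalues are at most $1/r$. Now
$$v^\top L_\sigma u_0-v^\top u_j=\sum_{l=1}^j\big(v^\top L_{\sigma_j}\cdots L_{\sigma_{l+1}}\big)(I-\Pi_l)L_{\sigma_l}u_{l-1}.$$
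In each term, the row vector has norm at most one and is independent of the remaining factor. Each term thus has second moment at most $1/r$, and the $L^2$ error is at most $j/\sqrt r\le\delta$.

In orthonormal bases for the ranges of the $\Pi_l$, the function $v^\top u_j$ is a product of $j+1$ factors. It is specified by $2j+1$ contractions of size at most $r\times r$. Rounding each to a $\delta/(j+1)$-net of such contractions adds error at most $\delta$. The resulting family has log-cardinality at most $(2j+1)r^2\log(3(j+1)/\delta)=\tilde{\mathcal O}(\varepsilon^{-4})$. □

## IV. Policy Computation using SDP

We now enclose the responses of $\mathcal M$ in a convex set with a short description. Concatenation of words gives
$$N(\sigma')N(\sigma'')\le N(\sigma'\sigma'').\tag{7}$$
Hence $\mathcal T:=\{\sigma:|\sigma|<H,\ N(\sigma)\le T^2\}$ is closed under taking prefixes. It is a union of types and contains at most $H^2T^2$ words.

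Split each word of a type $\theta\subset\mathcal T$ as $\sigma=\sigma'\sigma''$, where the *head* $\sigma'$ is the shortest prefix with $N(\sigma')\ge\sqrt{N_\theta}$. By (7), the *tail* satisfies $N(\sigma'')\le\sqrt{N_\theta}$. A nonempty head extends by one letter a word with $N<\sqrt{N_\theta}$. Thus $\theta$ has at most $2H^2\sqrt{N_\theta}$ heads and $H^2\sqrt{N_\theta}$ tails.

Let $\Sigma_\theta$ be a symmetric block matrix with one block index of size $n$ for each head and a separate one of size $\ell$ for each tail. Its dimension is $D_\theta\le3\ell H^2\sqrt{N_\theta}$. Let $f^{\mathcal T}_s$ be the part of $f_s$ that involves words in $\mathcal T$.

**Problem 2** (SDP with log-determinant regularizer)**.** *Given $\Lambda\ge1$ and a set of times $\mathcal I$, minimize*
$$\sum_{s\in\mathcal I}f^{\mathcal T}_s(\Phi)-\sum_{\theta\subset\mathcal T}\frac\Lambda{D_\theta}\log\det(I+\Sigma_\theta)$$
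*over $(\Phi(\sigma))_{\sigma\in\mathcal T}$ and $(\Sigma_\theta)$. The constraints are (4) within $\mathcal T$ and, for all $\sigma\in\theta\subset\mathcal T$ and $c\in\{0,1\}$,*
$$\Sigma_\theta\succeq0,\qquad\text{every diagonal block of }\Sigma_\theta\text{ is }\preceq I,\tag{8a}$$
$$\Phi(\sigma)=G\lambda_\theta\,\Sigma_\theta[\sigma'',\sigma'],\tag{8b}$$
$$\|(A\ \ cB)\Phi(\sigma)\|\le G\lambda(\sigma c).\tag{8c}$$

**Proposition 1** (Feasibility and extension)**.** *For every $\mu\in\mathcal M$, the restriction of $\Phi^\mu$ to $\mathcal T$ is feasible with suitable $(\Sigma_\theta)$. Every feasible $\Phi$ satisfies $\|\Phi(\sigma)\|\le G\lambda(\sigma)$ on $\mathcal T$, and extends to a response with $\|\Phi(\sigma)\|\le G^2\lambda(\sigma)$ for all words.*

*Proof.* Take $\Sigma_\theta$ to be the block Gram matrix of the contractions $L_{\sigma'}D$ and $(CL_{\sigma''})^\top$ from Lemma 1. This gives (8a) and (8b), while (8c) follows from (4) and Lemma 1.

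Conversely, (8a) makes every block a contraction, which gives the bound on $\mathcal T$. Write a word outside $\mathcal T$ as $ww'$, where $w$ is its shortest prefix outside $\mathcal T$. Define $\Phi^x(w)$ by (4), and set $\Phi(ww'):=\Phi^{\mu_0}(w')\Phi^x(w)$. This is a response, and (8c) and Lemma 1 give the required bound. □

**Lemma 4.** *Suppose $\Sigma$ and $\Sigma+\Delta$ satisfy (8a). Then the Bregman divergence of $-\log\det(I+\cdot)$ between them is at least $\|\Delta[i,j]\|_F^2/8$ for every block $[i,j]$.*

*Proof.* Let $V=I+\Sigma+t\Delta$ with $t\in[0,1]$. The second derivative along the segment is $\|V^{-1/2}\Delta V^{-1/2}\|_F^2$. Each block row of $V^{1/2}$ has norm at most $\sqrt2$, because $V[i,i]\preceq2I$. Therefore $\|\Delta[i,j]\|_F\le2\|V^{-1/2}\Delta V^{-1/2}\|_F$. Integrating twice proves the claim. □

## V. Regret Analysis

Problem 2 leads to the following controller.

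---
**Algorithm 1** Link-History SDP Controller

1. Parameters: $H$, $\Lambda$.
2. For $k=1,\dots,T$:
   - Observe $X_k$ and recover $W_{k-1}$.
   - Solve Problem 2 with $\mathcal I=\{s<k:s\equiv k\bmod H\}$.
   - Extend the solution to a response $\Phi_k$ by Proposition 1.
   - Send the control (6), and receive $\alpha_k,Q_k,R_k$.
---

To state the main result, define
$$\upsilon(\beta,\rho):=\Big[(a^2p^\beta)^{1/\rho}+(b^2\bar p^{\,\beta})^{1/\rho}\Big]^\rho,\tag{9}$$
with $\upsilon(0,0):=\max\{a^2,b^2\}$. The quantity in (3) is $\upsilon(1,1)$. Let
$$\rho_0(\beta):=\beta,\qquad\rho_1(\beta):=\max\Big\{1-\frac\beta2,\ \frac34,\ \beta\Big\},\qquad\rho_2(\beta):=\max\Big\{1-\frac\beta2,\ \frac{1+\beta}2\Big\},$$
$$\beta_i:=\min\{\beta\in[0,1]:\upsilon(\beta,\rho_i(\beta))\le1\}.\tag{10}$$
The Gibbs variational formula gives
$$\log\upsilon(\beta,\rho)=\max_{0\le t\le1}\Big\{t\log(a^2p^\beta)+(1-t)\log(b^2\bar p^{\,\beta})+\rho h(t)\Big\}.\tag{11}$$
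Each $\rho_i$ has slope at most one, and $h(t)\le-t\log p-(1-t)\log\bar p$. Hence $\upsilon(\beta,\rho_i(\beta))$ is nonincreasing in $\beta$. Since $\upsilon(\beta,\rho)$ is continuous and strictly increasing in $\rho$, (3) gives $\beta_0\le\beta_1\le\beta_2<1$. Also, $\beta_1=\beta_2$ exactly when $\beta_1\le1/2$.

**Theorem 1.** *The minimax exponent of $\mathcal R_T$ is $\beta_1$, and that of $\widehat{\mathcal R}_T$ is $\beta_2$. With $\mathcal M_0$ in place of $\mathcal M$, both exponents equal $\beta_0$. Precisely, the following hold in each case.*

1) *For every plant satisfying Assumption 1, some algorithm has regret $\tilde{\mathcal O}(T^{\beta_i})$. In particular, Algorithm 1 with $\Lambda=T^{\beta_2}$ has $\widehat{\mathcal R}_T=\tilde{\mathcal O}(T^{\beta_2})$.*

2) *For every $0<\beta<\beta_i$, there is a plant satisfying Assumption 1, with $n=3$, $m=2$ and $\Omega=I/3$, on which every algorithm has regret at least $T^\beta$ for all large $T$. The plant does not depend on $T$.*

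*Proof.* See Appendix B. □

**Corollary 1** (Thresholds)**.** *For either notion of regret, each rate below can be guaranteed for all plants satisfying Assumption 1 if and only if the stated condition holds.*

| Rate | Against $\mathcal M$ | Against $\mathcal M_0$ |
|---|---|---|
| polylogarithmic | $a^2+b^2\le1$ | $a\le1$ |
| $\tilde{\mathcal O}(\sqrt T)$ | $(pa^4)^{2/3}+(\bar pb^4)^{2/3}\le1$ | $pa^4+\bar pb^4\le1$ |

*Proof.* By monotonicity, $\beta_i\le\beta$ exactly when $\upsilon(\beta,\rho_i(\beta))\le1$. Take $\beta=0$ and $\beta=1/2$. □

Algorithm 1 uses the law of the link only through $H$ and $\Lambda$. It remains optimal when the link has no statistical model.

**Corollary 2** (Adversarial link)**.** *Let $a<1$, and define $g>0$ by $a^{2/g}+b^{2/g}=1$. Suppose the adversary fixes both the costs and the link sequence in advance. Then the minimax exponent of $J_T(\mathcal C\mid\alpha)-\inf_{\mu\in\mathcal M}J_T(\mu\mid\alpha)$, in the sense of Theorem 1, is*
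$$\beta_{\rm adv}=\max\{0,\ \tfrac23(1-g),\ 1-2g\}.$$

*Proof.* See Appendix B. □

## VI. A Numerical Example

Take $a=1.3$, the unstable eigenvalue of the first plant in [1, Table I], and $b=0.5$. Condition (3) holds for $p<25/48\approx0.52$. Table I evaluates (10) to two decimals.

| $p$ | 0.01 | 0.10 | 0.25 | 0.40 | 0.50 |
|---|---|---|---|---|---|
| $\beta_1$ | 0.16 | 0.30 | 0.46 | 0.66 | 0.91 |
| $\beta_2$ | 0.16 | 0.30 | 0.46 | 0.70 | 0.94 |

TABLE I: Minimax regret exponents as the link degrades.

A drop rate of one percent already forces polynomial regret in the worst case. The $\sqrt T$ rate is lost well before condition (3) fails.

## VII. Conclusion & Discussions

We have determined the regret exponents of online linear-quadratic control when the costs depend on past packet drops. The converse identifies two obstacles to learning. Rare bursts amplify a single decision, which accounts for $\beta_0$. In addition, the link can generate new histories faster than the closed loop forgets them, which accounts for the excess of $\beta_1$ and $\beta_2$ over $\beta_0$. The exponents are worst-case over plants with given MSSS parameters, so an individual plant may be easier. Two questions remain open here.

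**Computation:** Algorithm 1 is optimal for $\widehat{\mathcal R}_T$, and for $\mathcal R_T$ when $\beta_1\le1/2$. Our algorithms for $\beta_1>1/2$ and for static gains enumerate nets and are not efficient.

**Other links:** Lemma 5 applies to every link law, including Markov links, but we have proved matching lower bounds only for i.i.d. and adversarial links. The lower bounds also hold without acknowledgements, whereas our algorithms need them.

## Appendix A

We first recall the regularized-leader inequality. Let $\Psi$ and $\varphi_1,\varphi_2,\dots$ be convex on a compact convex set and differentiable at the iterates. Put $\Psi_r=\Psi+\sum_{s\le r}\varphi_s$, and let $x_{r+1}$ minimize $\Psi_r$. Then for every $x$,
$$\sum_r[\varphi_r(x_r)-\varphi_r(x)]\le\max\Psi-\min\Psi+\sum_r\big[\nabla\varphi_r(x_r)\cdot(x_r-x_{r+1})-\mathcal D_{\Psi_r}(x_{r+1},x_r)\big],\tag{12}$$
where $\mathcal D$ denotes Bregman divergence. Indeed, telescoping proves (12) with $\Psi_r(x_r)-\Psi_r(x_{r+1})$ in the last bracket. The stated form then follows from $\nabla\Psi_{r-1}(x_r)\cdot(x_{r+1}-x_r)\ge0$.

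For a type $\theta$ of length $j$, let $T_\theta$ count the times $s\le T$ with $\sigma_{s,j}\in\theta$.

**Lemma 5.** *Let the link have any law independent of the noise, let $H=\mathcal O(\log T)$, and suppose $\mathbb ET_\theta\le\tau_\theta\le T$. If $\Lambda\ge1$ and*
$$\lambda_\theta^2\min\{\tau_\theta,\ N_\theta^{1/4}\tau_\theta^{1/2},\ N_\theta\}\le\Lambda\quad\text{for all }\theta\in\Theta,\tag{13}$$
*then Algorithm 1 has $\widehat{\mathcal R}_T\le\tilde{\mathcal O}(\Lambda)+G^4\mathbb E\mathcal E$.*

*Proof.* We use Lemma 2 and Proposition 1. A type in $\Theta$ outside $\mathcal T$ has $N_\theta>T^2$, so the minimum in (13) is $\tau_\theta$. Such a type contributes at most $G^4\lambda_\theta^2T_\theta$, whose mean is at most $G^4\Lambda$.

For the other types, apply (12) to each learner. The regularizer has range at most $H^2\Lambda$, since $0\le\log\det(I+\Sigma_\theta)\le\mathrm{Tr}\,\Sigma_\theta\le D_\theta$. Put
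$$\delta_\theta:=\frac\Lambda{24G^2\ell H^2\lambda_\theta^2\sqrt{N_\theta}}.$$

Consider one round, with iterate $\Phi$ and next iterate $\Phi+\Delta$. For a word $\sigma\in\theta$ visited in this round with cost matrix $Y$, let $V_\sigma$ be $\delta_\theta I$ plus the sum of all cost matrices this learner has met at $\sigma$, including $Y$.

The visited words have distinct lengths, hence distinct types. Lemma 4, (8b) and the quadratic form of the losses therefore bound the divergence in (12) below by $\sum_\sigma\langle\Delta(\sigma),V_\sigma\Delta(\sigma)\rangle$, summed over the visited words. Completing the square and using $\|Y\|\le1$, each such word contributes at most
$$-2\langle Y\Phi(\sigma),\Delta(\sigma)\rangle-\langle\Delta(\sigma),V_\sigma\Delta(\sigma)\rangle\le\langle Y\Phi(\sigma),V_\sigma^{-1}Y\Phi(\sigma)\rangle\le G^2\lambda_\theta^2\,\mathrm{Tr}(V_\sigma^{-1}Y).$$

The last trace is at most $\ell$, and at most $2/\delta_\theta$. It is also at most $\log\det V_\sigma-\log\det(V_\sigma-Y)$, which telescopes over the visits to $\sigma$. Summed over all learners, the type $\theta$ thus contributes at most
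$$G^2\lambda_\theta^2\min\big\{\ell T_\theta,\ \ 2T_\theta/\delta_\theta,\ \ \ell HN_\theta\log(1+T/\delta_\theta)\big\}.$$
This bound does not depend on $\mu$, and the logarithm is $\tilde{\mathcal O}(1)$. Its mean is therefore
$$\tilde{\mathcal O}\Big(\min\big\{\lambda_\theta^2\tau_\theta,\ \ \lambda_\theta^4\sqrt{N_\theta}\,\tau_\theta/\Lambda,\ \ \lambda_\theta^2N_\theta\big\}\Big),$$
which is $\tilde{\mathcal O}(\Lambda)$ by (13). □

**Lemma 6.** *For the i.i.d. link, put $\tau_\theta:=TN_\theta\pi_\theta$. Some algorithm has*
$$\mathcal R_T=\tilde{\mathcal O}\Big(1+\max_{\theta\in\Theta}\lambda_\theta^2\min\{\tau_\theta,\ \tau_\theta^{3/4},\ N_\theta^{1/4}\tau_\theta^{1/2}\}\Big).$$

*Proof.* Set
$$l_\theta=\begin{cases}0,&\tau_\theta\le1,\\ \lceil\frac14\log_2\tau_\theta\rceil,&1<\tau_\theta\le N_\theta,\\ \lceil\log_2\tau_\theta\rceil,&\tau_\theta>N_\theta.\end{cases}$$
For $1\le l\le l_\theta$, let $F^\mu_{\theta,l}$ be a nearest point to $F_\theta^\mu$ in the $2^{-l}$-net of Lemma 3, and put $F^\mu_{\theta,0}=0$. For $i=(\theta,l)$, the increment $d_i^\mu:=F^\mu_{\theta,l}-F^\mu_{\theta,l-1}$ satisfies $\|d_i^\mu\|_\theta\le3\cdot2^{-l}$. It takes at most $e^{h_i}$ values, where $1\le h_i=\tilde{\mathcal O}(\min\{16^l,N_\theta\})$. Choose a finite set $\mathcal M'\subset\mathcal M$ that realizes every array $(d_i^\mu)_i$ occurring in $\mathcal M$.

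The algorithm holds a distribution $w_s$ on $\mathcal M'$ and uses the response $\Phi_s=\sum_\mu w_s(\mu)\Phi^\mu$. For $\theta$ of length $j$, define the linear functional
$$g_{s,\theta}(F):=2G\lambda_\theta\,\mathbf 1\{\sigma_{s,j}\in\theta\}\,\langle Y_{s+j}\Phi_s(\sigma_{s,j}),F(\sigma_{s,j})\rangle,$$
and put $g_s(\mu):=\sum_\theta g_{s,\theta}(F^\mu_\theta)$. For a fixed $\mu^*\in\mathcal M$, convexity gives
$$f_s(\Phi_s)-f_s(\Phi^{\mu^*})\le\sum_\mu w_s(\mu)g_s(\mu)-g_s(\mu^*).$$
Let $\mathbb E_s$ denote expectation given $\alpha_1,\dots,\alpha_{s-1}$. The word $\sigma_{s,j}$ is independent of these variables, and $\|Y_{s+j}\Phi_s(\sigma)\|\le G\lambda(\sigma)$. Hence, for every fixed $F$,
$$\mathbb E_s|g_{s,\theta}(F)|^r\le\frac{\tau_\theta}T\big(2G^2\lambda_\theta^2\|F\|_\theta\big)^r,\qquad r=1,2.\tag{14}$$

Let $\eta_i:=2^l\lambda_\theta^{-2}\sqrt{h_i/\tau_\theta}$. Let $\tilde g_{s,i}(\mu)$ equal $g_{s,\theta}(d_i^\mu)$ if this has absolute value at most $1/\eta_i$, and zero otherwise. Each learner follows the regularized leader, with losses and regularizer
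$$\varphi_s(w)=\sum_{\mu,i}w(\mu)\tilde g_{s,i}(\mu),\qquad\Psi(w)=-\sum_i\mathrm{Ent}(w^i)/\eta_i.$$
Here $w^i$ is the law of $d_i^\mu$ under $w$, and $\mathrm{Ent}$ is Shannon entropy.

At a minimizer every $w^i$ has full support, since entropy has infinite slope at the boundary. So (12) applies, and its divergence is a sum of relative entropies with weights $1/\eta_i$. Since $\tilde g_{s,i}(\mu)$ depends on $\mu$ only through $d_i^\mu$, the Gibbs formula bounds the contribution of index $i$ to the last bracket of (12) by
$$\sum_\mu w_s(\mu)\tilde g_{s,i}(\mu)+\frac1{\eta_i}\log\sum_\mu w_s(\mu)e^{-\eta_i\tilde g_{s,i}(\mu)}\le\eta_i\sum_\mu w_s(\mu)\tilde g_{s,i}(\mu)^2.$$
Here we used $e^{-x}\le1-x+x^2$ for $|x|\le1$.

The policy $\mu^*$ has the same truncated losses as its representative in $\mathcal M'$. Moreover, for every $\mu$,
$$\Big|g_s(\mu)-\sum_i\tilde g_{s,i}(\mu)\Big|\le\sum_i\eta_i\,g_{s,\theta}(d_i^\mu)^2+\sum_\theta\big|g_{s,\theta}(F_\theta^\mu-F^\mu_{\theta,l_\theta})\big|.$$
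Both $w_s$ and $\mu^*$ are determined before time $s$, so (14) applies to all these terms. Summing over the learners,
$$\mathbb E\sum_s[f_s(\Phi_s)-f_s(\Phi^{\mu^*})]\le\sum_{i=(\theta,l)}\Big[\frac{Hh_i}{\eta_i}+108G^4\eta_i\lambda_\theta^44^{-l}\tau_\theta\Big]+4G^2\sum_\theta\lambda_\theta^22^{-l_\theta}\tau_\theta.$$
Each bracket is $\tilde{\mathcal O}(\lambda_\theta^2\sqrt{\tau_\theta}\min\{2^l,2^{-l}\sqrt{N_\theta}\})$, and this minimum is at most $\min\{2^{l_\theta},N_\theta^{1/4}\}$. In the three cases defining $l_\theta$, the type $\theta$ therefore contributes $\tilde{\mathcal O}(\lambda_\theta^2)$ times $\tau_\theta$, $\tau_\theta^{3/4}$ and $N_\theta^{1/4}\tau_\theta^{1/2}$, respectively. In each case this is the smallest of the three. Lemma 2 completes the proof. □

**Lemma 7.** *Against $\mathcal M_0$, some algorithm has $\widehat{\mathcal R}_T=\tilde{\mathcal O}(T^{\beta_0})$.*

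*Proof.* Put $S_s:=G^2\sum_{j<H}\lambda(\sigma_{s,j})^2$ and $\Lambda:=G^2HT^{\beta_0}$. On the convex hull of the benchmark responses, $0\le f_s\le S_s$.

For $K,K'\in\mathcal M_0$, telescoping gives
$$\|\mathcal A_\sigma^K-\mathcal A_\sigma^{K'}\|\le|\sigma|\kappa^2\lambda(\sigma)\|B\|\|K-K'\|/b.$$
Replacing $\mathcal M_0$ by a $1/T$-net inside it thus changes each loss by $\tilde{\mathcal O}(S_s/T)$, for an expected total of $\tilde{\mathcal O}(1)$. The net has log-cardinality $\tilde{\mathcal O}(1)$.

Each learner uses the exponentially weighted average of the responses in the net, with rate $\eta=1/(2\Lambda)$, and skips its update when $S_s>\Lambda$. In the other rounds, $f_s$ is a nonnegative quadratic form bounded by $\Lambda$, so $e^{-\eta f_s}$ is concave on the hull. For such losses, exponential weights over $M$ points has regret at most $(\log M)/\eta$ [21, Sec. 3.3]. These rounds contribute $\tilde{\mathcal O}(\Lambda)$.

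If $\beta_0=0$, then $a\le1$ and no round is skipped. Otherwise $pa^{2/\beta_0}+\bar pb^{2/\beta_0}\le1$, so Minkowski's inequality gives $\|S_s\|_{L^{1/\beta_0}}\le G^2H$. Then $\mathbb E[S_s\mathbf 1\{S_s>\Lambda\}]\le\Lambda/T$, and the skipped rounds contribute at most $\Lambda$. Now apply Lemma 2. □

## Appendix B

**Proof of Theorem 1, part 1.** Lemma 7 covers $i=0$. For $\tau>0$ and $N\ge1$,
$$\min\{\tau,N^{1/4}\tau^{1/2},N\}\le\tau^\beta N^{\rho_2(\beta)-\beta},\qquad0\le\beta\le1,\tag{15}$$
$$\min\{\tau,\tau^{3/4},N^{1/4}\tau^{1/2}\}\le\tau^\beta N^{\rho_1(\beta)-\beta},\qquad\tfrac12\le\beta\le1,\tag{16}$$
because each right side is a weighted geometric mean of two adjacent terms on the left. For a type of length $j$ and $\tau_\theta=TN_\theta\pi_\theta$, the binomial theorem gives
$$\lambda_\theta^2\tau_\theta^\beta N_\theta^{\rho-\beta}=T^\beta\big[N_\theta(\lambda_\theta^2\pi_\theta^\beta)^{1/\rho}\big]^\rho\le T^\beta\upsilon(\beta,\rho)^j.\tag{17}$$
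Lemma 5 with (15) and (17) proves the case $i=2$. It also proves the case $i=1$ when $\beta_1\le1/2$, since then $\beta_1=\beta_2$. For $\beta_1>1/2$, use Lemma 6 with (16) and (17). □

**Proof of Theorem 1, part 2.** Put $\rho=\rho_i(\beta)$, so that $\upsilon(\beta,\rho)>1$. We have $\rho=\chi+\beta(1-\nu)$ for one of the pairs
$$(\nu,\chi)\in\{(\tfrac32,1),\ (1,\tfrac34),\ (\tfrac12,\tfrac12),\ (0,0)\}.$$
The third pair is needed only for $i=2$, and $i=0$ needs only the last. By (11) and continuity, there are $0<a'<a$, $0<b'<b$ and a rational $t\in(0,1)\setminus\{p\}$ such that
$$\Delta:=t\log(a'^2p^\beta)+(1-t)\log(b'^2\bar p^{\,\beta})+\rho h(t)>0.\tag{18}$$
Let $\lambda'(\cdot)$ be the weight $\lambda(\cdot)$ formed with $a',b'$.

Let $j$ be a large even integer with $tj/2$ an integer. Let $\mathcal H$ be the set of words of length $j/2$ with $tj/2$ zeros, and put $M=|\mathcal H|$ and $N=M^2$. The $N$ concatenations of two words from $\mathcal H$ are called *targets*. They have a common weight $\lambda'$ and a common probability $\pi$.

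*Step 1: The plant.* Choose $\gamma>0$ so large that
$$q:=1-pa'^2-\bar pb'^2(1+1/\gamma)>0,$$
and put $b'':=b'(1+1/\gamma)$. Write $X=(z;e;o)$ and $(u;u')=(1+a+b)U$. For a small constant $0<\epsilon\le b'/2$, let
$$\begin{aligned}z_{k+1}&=a'z_k+\alpha_ku_k+W_k^z,\\ e_{k+1}&=\epsilon\big((a'-b'')z_k+\alpha_ku_k\big)+W_k^e,\\ o_{k+1}&=\alpha_ku'_k+W_k^o.\end{aligned}$$

*Step 2: The benchmark policies.* All of them use $u=(b'-a')z$, so that $z_{k+1}=\lambda'(\alpha_k)z_k+W_k^z$. Then $\mathbb E[z_k^2\mid\alpha]=v_k/3$, where $v_1=1$ and $v_{k+1}=\lambda'(\alpha_k)^2v_k+1$. The two static policies use $u'=\pm\epsilon z$.

For a contraction $\Gamma\in\mathbb R^{\mathcal H\times\mathcal H}$, extended by zero to all words of length $j/2$, we build a dynamic policy $\mu_\Gamma$. It stores the first half of a word and then checks the second half. Take orthonormal vectors $\phi_w$ for $|w|<j/2$ and $\psi_w$ for $|w|\le j/2$. For $c\in\{0,1\}$ define
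$$P_c\phi_w=\begin{cases}\phi_{wc},&|w|<j/2-1,\\ \sum_{w'}\Gamma(wc,w')\psi_{w'},&|w|=j/2-1,\end{cases}\qquad P_c\psi_{cw}=\psi_w,$$
and let $P_c$ vanish on the other basis vectors.

Grouping the vectors of each kind by word length gives $j+1$ orthogonal layers. Each $P_c$ maps every layer contractively into the next and annihilates the last, so $\|P_c\|\le1$. Also, $\psi_\emptyset^\top P_\sigma\phi_\emptyset$ vanishes unless $|\sigma|=j$. In that case it equals $\Gamma(\sigma)$, the entry indexed by the two halves of $\sigma$.

The policy $\mu_\Gamma$ is
$$\xi_{k+1}=\lambda'(\alpha_k)P_{\alpha_k}(\xi_k+\epsilon z_k\phi_\emptyset),\qquad u'_k=\epsilon\psi_\emptyset^\top\xi_k.$$
Unrolling the recursion gives
$$u'_{s+j}=\epsilon^2\lambda'(\sigma_{s,j})\Gamma(\sigma_{s,j})z_s.\tag{19}$$

For all these policies, $\|K\|\le1$. Moreover, $\mathcal A_c$ differs from a block-diagonal matrix of norm $\lambda'(c)$ by $\mathcal O(\epsilon)$, uniformly in $j$ and $\Gamma$. Fix $\epsilon$ so small that Definition 1 holds with $Z=I$. The plant is now fixed, and either static policy can serve as $\mu_0$.

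*Step 3: The cost rule.* Divide the first
$$T_j:=(j+2)n_j,\qquad n_j:=\lceil N^{\nu-1}/(\bar p\pi)\rceil,$$
steps into $n_j$ blocks of length $j+2$. We choose $j$ with $T_j\le T$ in Step 6. The block starting at time $s$ *hits* a target $\sigma$ if $\sigma_{s,j}=\sigma$ and $\alpha_{s+j}=1$. This has probability $\bar p\pi$, and different blocks are independent.

Some hits are declared *active* and receive a sign:

- If $\nu>0$, the first $L$ hits of each target are active, where $L=M$ for $\nu=3/2$ and $L=1$ otherwise. The $l$-th hit of $\sigma$ receives the sign $y_{\sigma,l}$.
- If $\nu=0$, only the first hit overall is active, with sign $y$.

Each table of signs defines a cost rule as follows. The base cost at time $k$ is
$$qz_k^2+\gamma\epsilon^{-2}\alpha_{k-1}e_k^2,$$
where $\alpha_0:=0$, and $qz_T^2$ is replaced by $z_T^2$. An active block with start $s$ and sign $y$ adds, at time $k=s+j+1$, the term
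$$\frac q{v_s}\big(o_k^2-2y\,o_kz_k\big).\tag{20}$$

Since $v_s\ge1$, the resulting $Q_k$ is positive semidefinite. It depends only on earlier link states. Its trace is at most $2+\gamma\epsilon^{-2}$, so normalizing it loses only a constant factor.

Take $R_k=I/(2T)$. The input cost is nonnegative for the algorithm. By Lemma 1, its supremum over $\mathcal M$ has mean $\mathcal O(1)$. We may therefore ignore it at an additive cost of $\mathcal O(1)$.

We draw the signs independently and uniformly. It suffices to bound the regret averaged over the table.

*Step 4: No algorithm profits from the signs.* We may assume that the algorithm has finite expected cost for every table. Since $R_k\succ0$, all second moments are then finite. With $\bar z=a'z+u$, direct expansion gives
$$qz^2+pa'^2z^2+\bar p\big[\bar z^2+\gamma(\bar z-b''z)^2\big]=z^2+\bar p(1+\gamma)(\bar z-b'z)^2.$$
The link state $\alpha_k$ is independent of $(z_k,u_k)$. Telescoping this identity shows that the expected base cost equals a policy-independent constant plus
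$$\bar p(1+\gamma)\sum_{k<T}\mathbb E\big(u_k-(b'-a')z_k\big)^2.$$
The policies of Step 2 minimize it, and they all have the same base cost given $\alpha$.

Given $\alpha$, the sign in (20) has not been used before time $k$, so it is independent of $(o_k,z_k)$. The algorithm's conditional mean of (20) is therefore at least $q/(3v_s)$, the contribution of $W^o_{k-1}$.

For $\mu_\Gamma$, in an active block with target $\sigma$, we have $z_k=b'\lambda'z_s$ plus later noise. By (19), the conditional mean of (20) is $q/(3v_s)$ minus
$$\frac q3\epsilon^2b'\lambda'^2\Big(2y\Gamma(\sigma)-\frac{\epsilon^2}{b'}\Gamma(\sigma)^2\Big),\qquad\text{where }\frac{\epsilon^2}{b'}\le\frac14.\tag{21}$$
Thus the averaged regret is at least the expected sum of these savings, less $\mathcal O(1)$.

*Step 5: A benchmark policy saves a constant times $\lambda'^2N^\chi$.*

(i) Let $\nu\in\{1,3/2\}$. The number of hits of a target is binomial with mean at least the integer $L$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [22]. Hence the probability $\varpi_l$ of at least $l$ hits lies in $[1/2,1]$ for $l\le L$.

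Form the $M\times M$ matrix $\Xi(\sigma):=\sum_{l\le L}\varpi_ly_{\sigma,l}$. Its entries are independent and symmetric, with variance $\varsigma^2\ge L/4$ and fourth moment at most $3\varsigma^4$. Thus
$$\mathbb E\|\Xi\|_F^2=M^2\varsigma^2,\qquad\mathbb E\,\mathrm{Tr}\big((\Xi\Xi^\top)^2\big)\le\big(3M^2+2M^2(M-1)\big)\varsigma^4\le3M^3\varsigma^4.$$
Hölder's inequality, applied to the singular values, gives
$$\mathbb E\|\Xi\|_*\ge\frac{(M^2\varsigma^2)^{3/2}}{(3M^3\varsigma^4)^{1/2}}\ge\frac{M^{3/2}\sqrt L}{2\sqrt3}.$$
Let $\Gamma$ be an orthogonal polar factor of $\Xi$. It depends on the table but not on $\alpha$, so $\mu_\Gamma$ is admissible for $\mathcal R_T$. Since $\|\Gamma\|_F^2=M$ and $L\le M$, the expected sum of the brackets in (21) is at least
$$2\,\mathbb E\|\Xi\|_*-\tfrac14LM\ge\tfrac14M^{3/2}\sqrt L=\tfrac14N^\chi.$$

(ii) Let $\nu=1/2$. The expected number of hits is at least $M$. Call a hit *isolated* if no other hit has the same first half or the same second half. For $M\ge4$, we have $2M\bar p\pi\le1/2$ and $(n_j-1)M\bar p\pi\le1$. A hit is therefore isolated with probability at least $(1-2M\bar p\pi)^{n_j-1}\ge e^{-4}$.

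Put $\Gamma(\sigma)=y_{\sigma,1}$ on the isolated hits and zero elsewhere. This matrix has at most one nonzero entry in each row and column, so it is a contraction. It depends on $\alpha$, which $\widehat{\mathcal R}_T$ permits. The expected sum of the brackets in (21) is at least $e^{-4}M=e^{-4}N^\chi$.

(iii) Let $\nu=0$. Some hit occurs with probability at least $1/2$. In the active block, the static policy $u'=\epsilon yz$ saves
$$\frac q3(2\epsilon b'-\epsilon^2)\frac{v_{s+j}}{v_s}\ge\frac q3\epsilon b'\lambda'^2.$$
This policy lies in $\mathcal M_0$ and does not depend on $\alpha$.

*Step 6: The exponent.* We have $\log N=jh(t)+o(j)$, and
$$\log T_j=\log(N^{\nu-1}/\pi)+o(j)=j\big[\mathrm{KL}(t\|p)+\nu h(t)\big]+o(j).$$
The binary relative entropy $\mathrm{KL}(t\|p)$ is positive because $t\ne p$. Take the largest admissible $j$ with $T_j\le T$. The admissible lengths form an arithmetic progression, so $\log T=\log T_j+o(j)$. By (18),
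$$\log\frac{\lambda'^2N^\chi}{T^\beta}=\log\lambda'^2+\beta\log\pi+\rho\log N+o(j)=j\Delta+o(j)\to\infty.$$
The regret therefore exceeds $T^\beta$ for all large $T$. □

**Proof of Corollary 2.** The number $\beta_{\rm adv}$ is the least $\beta\ge0$ with $\rho_2(\beta)-\beta\le g$.

For the upper bound, take $H=\lceil\log T/\log(1/\max\{a^2,b^2\})\rceil$, so that $\mathcal E=\mathcal O(1)$ for every link sequence. The binomial theorem gives $N_\theta\lambda_\theta^{2/g}\le1$, that is, $\lambda_\theta^2\le N_\theta^{-g}$. By (15), Lemma 5 applies with $\tau_\theta=T$ and $\Lambda=T^{\beta_{\rm adv}}$.

For the lower bound, consider the i.i.d. link with $p=a^{2/g}$, which satisfies (3). Taking $t=p$ in (11) gives
$$\log\upsilon(\beta,\rho_2(\beta))\ge h(p)\big(\rho_2(\beta)-\beta-g\big)>0\qquad\text{for }0<\beta<\beta_{\rm adv}.$$
Theorem 1 then gives a plant on which every algorithm has $\widehat{\mathcal R}_T\ge T^\beta$ for all large $T$. Since this bound was obtained by averaging, some fixed link sequence and costs produce regret at least $T^\beta$. □
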